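# Sharp Decision Margins for Lattice Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that plans on complete records can mislead a student that sees only the evidence acquired so far. Zhang et al. (2026) give a sufficient margin condition under which distilled softmax targets preserve the optimal online action. We determine the margin that is necessary and sufficient in the worst case. With $n$ actions, teacher fluctuation $v$, temperature $T$ and an exact student, it is asymptotic to $v+T\log n$ for $T<v$ and to $T\log\bigl(1+nv^2/(T^2\log^2 n)\bigr)$ for $T\ge v$, uniformly as $n\to\infty$. A version that includes student error is tight up to absolute constants for every $n$. The upper bounds come from a closed-form certificate that strictly improves the earlier one. We also use the structure of the subset lattice to remove the earlier theorem's mean-distortion hypothesis when scores are unbiased, histories are uncompressed and margins are at least twice the fluctuation. Finally, when the margin is small relative to the fluctuation, sparsemax targets asymptotically tolerate as much student error as any target map can. Optimally tuned softmax targets fall short by a factor of order $n/\log^2n$.

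## 1 Introduction

An acquisition policy decides which evidence to buy and when to stop. Its training records often contain all the evidence, so a teacher can compute the best plan for each record in hindsight. *Subset Lattice Distillation* (SLD; Zhang et al., 2026) converts the resulting action costs into softmax targets and fits a student to them. The student learns an average of probabilities, whereas the best online action minimizes an average of costs. The two averages can rank actions differently.

The main theorem of Zhang et al. rules out such a reversal under an explicit margin condition. With $n$ actions and teacher fluctuation $v$, the condition can hold only if the temperature exceeds $v\sqrt{n/2}$ and the student's sup-norm error is below $1/(2n)$. Both restrictions apply however large the margin is. The condition also requires a separate bound on the distortion of the teacher's mean costs, and it has no matching converse.

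Our key observation is that *averaging has to be controlled from only one side for each action*. In units of the temperature, fluctuations of size $\sigma$ reduce the probability of the best action by a factor of at most $e^{\sigma^2/8}$. A competitor gains most from rare jumps of height about $\log n$, which add probability about $\sigma^2/\log^2n$. Treating these effects separately gives the correct margin at high temperature. At low temperature, we extend Cantelli's inequality to the winner among $n$ dependent coordinates, with no loss in $n$.

**Contributions.**

- **The critical margin.** We strengthen the transfer theorem and prove a matching converse on lattice instances with Bayes predictors (Theorem 1). The required margin is not monotone in the temperature: at its peak it exceeds the margin needed by hard labels by a factor of order $\sqrt n/\log n$ (Corollary 2).
- **Transfer without a distortion hypothesis.** For unbiased scores and uncompressed histories, a uniform margin of twice the fluctuation suffices at low temperature, for any number of evidence groups (Theorem 3).
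- **Optimal targets.** We find the student error tolerated by the best softmax temperature and by the best of all target maps (Theorem 4), and derive a regret bound that needs no margin (Corollary 5).

## 2 Related Work

Several acquisition methods imitate an oracle. Valancius et al. (2024) clone a nongreedy oracle, and Meng et al. (2026) distill softmax targets from a privileged one-step oracle. Warrington et al. (2021) show that such imitation learns a conditional average of the teacher, which can be a poor policy. The closest result to ours is Theorem 2 of Zhang et al. (2026), restated in Section 4.1. We know of no later strengthening of it. Hindsight optimization instead ranks actions by mean teacher cost, and its regret is controlled by biases that accumulate along a trajectory (Mercier & Van Hentenryck, 2007; Sinclair et al., 2023). Theorem 3 starts from the same recursion for the information gap, which also appears in Zhang et al. It then uses the fact that queries commute to remove the dependence on depth.

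A related question arises in social choice, where averaging logit preferences can lose average utility (Gölz et al., 2025). The maximizer of an averaged softmax is the Plurality winner under Plackett–Luce voting. Alipour and Goyal (2026) bound its multiplicative welfare loss for utilities in $[0,1]$. Their linear majorant of a softmax coordinate, with slope about $1/\log n$, is an analogue of our quadratic majorant in Lemma 6. Their examples, like ours, use rare strong supporters and split support. Our setting has unbounded costs, a second-moment constraint and student error, and our bounds match. Sparsemax is due to Martins and Astudillo (2016). Quadratic bounds for moment problems are classical; we use the arguments behind Cantelli's inequality and Scarf's (1958) bound.

## 3 Problem Formulation

We use the setting of Zhang et al. A random complete record $W$ has $K$ optional evidence groups. After acquiring a subset $S$, a policy sees the history $H=H_S$. It either stops and incurs the loss $\ell_W(S)$ of a fixed terminal rule, or pays $c_m\ge0$ to reveal the stored value of a group $m\notin S$. The cost multiplier is absorbed into the prices, and all costs are integrable. Let $J(\pi)$ be the expected loss plus acquisition cost of a policy, and $J^*$ its minimum over observed-history policies. Write $Q^*(H,a)$ for the optimal online action costs and $V^*(H)=\min_aQ^*(H,a)$.

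The teacher sees $W$ and uses terminal scores $\rho_W(S)$:

$$
\widetilde Q_W(\mathsf{stop},S)=\rho_W(S),\quad
\widetilde Q_W(m,S)=c_m+\widetilde V_W(S\cup\{m\}),\quad
\widetilde V_W(S)=\min_a\widetilde Q_W(a,S).
$$

Its target is $\operatorname{softmax}(-\widetilde Q_W(\cdot,S)/T)$ at temperature $T>0$. The student $\pi(\cdot\mid U)$ receives a function $U$ of the history that includes $S$, and acts by argmax. Training masks are independent of $W$. The population cross-entropy is minimized by the conditional mean of the target given $U$, denoted $\bar p(U)$ (Warrington et al., 2021).

Let $\operatorname{osc}(z)=\max_az_a-\min_az_a$ and $\bar q(U)=\mathbb E[\widetilde Q_W(\cdot,S)\mid U]$. At a history with $n\ge2$ actions, let $\Delta$ be the gap between the two smallest entries of $Q^*(H,\cdot)$, and define

$$
b=\operatorname{osc}(\bar q-Q^*),\qquad
v^2=\mathbb E\bigl[\operatorname{osc}(\widetilde Q_W-\bar q)^2\mid U\bigr],\qquad
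\varepsilon=2\|\pi-\bar p\|_\infty .
$$

These are the mean distortion, the squared fluctuation and twice the student error. We assume $v<\infty$ and call $d=\Delta-b$ the *net margin*. Logarithms are natural.

## 4 From Sufficient Margins to the Critical Margin

### 4.1 What is known

Theorem 2 of Zhang et al. states that the student selects the online-optimal action if $d>0$ and

$$
M_{\rm SLD}:=\frac{1-e^{-d/T}}{n}-\frac{v^2}{2T^2}>\varepsilon. \tag{1}
$$

Since $1-e^{-d/T}\le d/T$, no temperature makes $M_{\rm SLD}$ larger than $d^2/(2n^2v^2)$.

### 4.2 Sharp decision stability

Put $\delta=d/T$, $\sigma=v/T$, $N=e^\delta+n-1$, $x=[\delta-\log(n-1)]_+$ and $s=\sigma+\pi/\sqrt3$. Our certificates are

$$
M_{\rm hot}=\frac1N\left[e^{\delta-\sigma^2/8}-1-\frac{(N-1)\sigma^2}{\log^2(N+2)}\right],
\qquad
M_{\rm cold}=\frac{x^2-s^2}{x^2+s^2}.
$$

Let $\mathcal C_n(d,v)$ be the class of integrable random vectors $Q\in\mathbb R^n$ with

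$$
\mathbb EQ_a-\mathbb EQ_1\ge d\quad(a\ne1),\qquad \mathbb E\operatorname{osc}(Q-\mathbb EQ)^2\le v^2. \tag{2}
$$

Writing $p=\operatorname{softmax}(-Q/T)$, define the *critical margin*

$$
d_n^*(v,T,\varepsilon)=\sup\bigl\{d\ge0:\ \mathbb E[p_1-p_2]\le\varepsilon\text{ for some }Q\in\mathcal C_n(d,v)\bigr\}.
$$

**Theorem 1 (Sharp decision-margin transfer).** *Let $n\ge2$, $T>0$, $0\le\varepsilon<1$ and $d=\Delta-b>0$.*

*(i) Certificate. If $\max\{M_{\rm hot},M_{\rm cold}\}>\varepsilon$, the student selects the unique online-optimal action. Moreover, $M_{\rm hot}>M_{\rm SLD}$ for all parameter values.*

*(ii) Necessity and sufficiency. The same conclusion holds whenever $d>d_n^*(v,T,\varepsilon)$. If $d<d_n^*(v,T,\varepsilon)$, then for every $b\ge0$ it fails at the root of some lattice instance with $n$ actions, distortion $b$, margin $b+d$, fluctuation at most $v$ and student error at most $\varepsilon/2$. The instance has a Bayes predictor and $U=H$.*

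*(iii) Value of the critical margin. For $v>0$ and $\varepsilon\le1/2$, set*

$$
\Phi=\begin{cases}
v+T\log n, & T<v,\\[3pt]
T\log\Bigl(1+n\varepsilon+\dfrac{nv^2}{T^2\log^2n}\Bigr), & T\ge v.
\end{cases}
$$

*There is an absolute constant $C$ such that $\Phi/C\le d_n^*\le C\Phi$ for all $n\ge2$, and for $n\ge3$,*

$$
-C\,\frac{\log\log n}{\log n}\ \le\ \frac{d_n^*}{\Phi}-1\ \le\ C\,\frac{\log\log n}{\log n}+2\varepsilon\,\mathbf 1\{T<v\}. \tag{3}
$$

*If the sufficient condition in (i) or (ii) holds almost surely at the multi-action histories that the student visits, its cost is $J^*$.*

**Corollary 2 (Intermediate temperatures are the worst).** *Fix $v>0$. For every $n\ge2$ and $\varepsilon\in[0,1)$,*

$$
\lim_{T\to0}d_n^*(v,T,\varepsilon)=v\sqrt{\frac{1+\varepsilon}{1-\varepsilon}},\qquad \lim_{T\to\infty}d_n^*(v,T,0)=0 .
$$

*As $n\to\infty$,*

$$
\sup_{T>0}d_n^*(v,T,0)=(c_*+o(1))\frac{v\sqrt n}{\log n},\qquad c_*=\max_{u>0}\frac{\log(1+u^2)}{u}\approx0.805 .
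$$

For example, take $d=2v$ and $n=5$, the largest action set in the benchmark of Zhang et al. Condition (1) cannot certify $\varepsilon\ge0.08$ at any temperature. Theorem 1 certifies every $\varepsilon<0.6$ at sufficiently low temperature, and this value does not change with $n$. Appendix A proves both results.

### 4.3 Removing the distortion hypothesis

Even with unbiased scores and $U=H$, the distortion $b$ can be positive, because the teacher chooses its later queries in hindsight. On the subset lattice, the other parameters already control this effect.

**Theorem 3 (Horizon-free transfer).** *Assume $U=H$ and $\mathbb E[\rho_W(S)-\ell_W(S)\mid H_S]=0$ for every $S$. Suppose that, for every non-full mask and almost every history, $\Delta\ge\Delta_0>0$ and $v\le v_0\le\Delta_0/2$. Then, for any $K$,*

$$
b\le v_0^2/\Delta_0
$$

*at almost every history. If in addition $\varepsilon\le1/4$ at all inputs and $T\le\Delta_0/(10\log K+30)$, the student is optimal.*

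If the teacher's best plan buys two groups, either group is an optimal first query. Such ties must be uncommon when the margin exceeds the fluctuation. The hypothesis therefore makes long optimal acquisition sequences unlikely, which prevents the bias from accumulating. Appendix B.1 gives the proof.

## 5 From Softmax to Optimal Targets

The same ties force $d\le v$ whenever the teacher almost surely buys at least two more groups. This regime is therefore the relevant one for multi-step acquisition, and we ask whether other targets handle it better.

A *target map* is a Borel map $\phi$ from $\mathbb R^n$ to the probability simplex. It may depend on $n$, $d$ and $v$. Its *tolerance* is

$$
\operatorname{Tol}(\phi)=\inf\ \mathbb E[\phi_i(Q)-\phi_j(Q)],
$$

where the infimum ranges over $i\ne j$ and all $Q$ that satisfy (2) with $i$ in place of $1$. With $\bar p$ now the conditional mean of $\phi$, every student with $\varepsilon<\operatorname{Tol}(\phi)$ selects the optimal action. The sparsemax target at temperature $\tau$ is $\phi_a(q)=[\theta-q_a]_+/\tau$, with $\theta$ chosen so that the entries sum to one.

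**Theorem 4 (Optimal target maps).** *Let $d,v>0$ and $n\ge2$.*

*(i) Softmax. If $d>v$, the supremum of its tolerance over $T$ is at least $(d^2-v^2)/(d^2+v^2)$. If $d/v<1$ is fixed and $n\to\infty$, this supremum is*

$$
(1+o(1))\,\frac{d^2\log^2n}{4n^2v^2}.
$$

*(ii) Sparsemax. At $\tau=(n-1)\bigl(d+v^2/(2d)\bigr)$,*

$$
\operatorname{Tol}(\phi)\ge\frac{d^2}{(n-1)(v^2+2d^2)}. \tag{4}
$$

*(iii) All maps. Every target map satisfies*

$$
\operatorname{Tol}(\phi)\le\frac{v}{(n-1)(v-d)}\ \text{ if }d<v,\qquad
\operatorname{Tol}(\phi)\le\frac{d^2}{(n-1)(v^2-2d^2)}\ \text{ if }d\le v/2 .
$$

For a fixed ratio $d/v$, the optimal tolerance thus changes from order $1/n$ to order $1$ as $d$ crosses $v$. Sparsemax is optimal up to a factor $1+O(d^2/v^2)$ as $d/v\to0$, uniformly in $n$. Its guarantee also extends to histories with tied actions.

**Corollary 5 (Regret without a margin).** *Choose any $d>0$, and let $v>0$ bound the fluctuation at all inputs. Use the targets of Theorem 4(ii) at each mask. If $\varepsilon$ is below the right side of (4) at every input, the argmax student $\widehat\pi$ satisfies*

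$$
J(\widehat\pi)-J^*\le\mathbb E\sum_{H}\bigl(b(H)+d\bigr),
$$

*where the sum runs over the at most $K$ multi-action histories that it visits.*

Appendix B.2 proves both statements.

## 6 Conclusion

The margin needed by softmax lattice distillation is now known up to absolute constants for all $n$, $v$, $T$ and $\varepsilon\le1/2$. Its leading constant as $n\to\infty$ is also known, except when $T<v$ and the student error does not vanish. In that case (3) leaves a factor $1+2\varepsilon$. The bounds favor nearly hard labels when the net margin exceeds the fluctuation, and sparsemax targets when it is smaller and there are many actions. All results are worst-case population statements. They do not address how much data a network needs to reach a given error.

## A The Critical Margin: Analysis and Proofs

### A.1 Reduction to a random vector

Label the online-optimal action $1$. The definition of $b$ gives $\bar q_a-\bar q_1\ge\Delta-b=d$ for $a\ne1$. Conditionally on $U$, the teacher's cost vector $Q$ therefore belongs to $\mathcal C_n(d,v)$. Student error changes a difference of two probabilities by at most $\varepsilon$, so the student is correct if $\bar p_1-\bar p_a>\varepsilon$ for all $a\ne1$. By relabeling, it suffices to treat $a=2$. This proves the sufficiency in Theorem 1(ii).

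The final assertion of Theorem 1 follows from the performance-difference identity (Kakade & Langford, 2002), obtained by telescoping the Bellman equations:

$$
J(\widehat\pi)-J^*=\mathbb E\sum_{H\text{ visited}}\bigl[Q^*(H,\widehat\pi(U))-V^*(H)\bigr]. \tag{5}
$$

Zhang et al. use both of these reductions.

For the rest of this appendix, put $X=-Q/T$, $\mu=\mathbb EX$, $Z=X-\mu$, $R=\operatorname{osc}(Z)$, $p=\operatorname{softmax}(X)$ and $\bar p=\mathbb Ep$. Condition (2) becomes $\mu_1-\mu_a\ge\delta$ for $a\ne1$ and $\mathbb ER^2\le\sigma^2$. Adding a positive constant to $X_2$ decreases $p_1-p_2$ and leaves $R$ unchanged. To bound $\bar p_1-\bar p_2$ from below, we may thus assume

$$
\mu_1=\delta,\qquad\mu_2=0,\qquad\mu_a\le0\quad(a\ge3). \tag{6}
$$

### A.2 The high-temperature certificate

**Lemma 6 (One-sided averaging).** *Let $w=\operatorname{softmax}(\mu)$ and $\mathbb ER^2\le\sigma^2$. For each action $a$ and every real $N\ge\max\{2,1/w_a\}$,*

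$$
w_ae^{-\sigma^2/8}\le\bar p_a\le w_a\left(1+\frac{(N-1)\sigma^2}{\log^2(N+2)}\right).
$$

*Proof.* Hoeffding's (1963) lemma states that $\log\sum_jw_je^{z_j}\le\sum_jw_jz_j+\operatorname{osc}(z)^2/8$ for every $z$. Hence

$$
\log p_a\ge\log w_a+Z_a-\textstyle\sum_jw_jZ_j-R^2/8 .
$$

Taking expectations and applying Jensen's inequality gives the lower bound.

For the upper bound, put $\omega=w_a$ and $Y=Z_a-\sum_{j\ne a}w_jZ_j/(1-\omega)$. Then $\mathbb EY=0$ and $|Y|\le R$. By convexity, $\sum_{j\ne a}w_je^{Z_j}\ge(1-\omega)e^{Z_a-Y}$. Thus $p_a\le f(Y)$, where

$$
f(y)=\frac{\omega e^y}{\omega e^y+1-\omega}
=\omega+\frac{\omega(1-\omega)(e^y-1)}{1+\omega(e^y-1)}
\le\omega+\omega(1-\omega)(e^y-1).
$$

Let $y_0=\log(N+2)>1$. We claim that, for all real $y$,

$$
f(y)-\omega-\omega(1-\omega)y\le\omega(1-\omega)N\,y^2/y_0^2. \tag{7}
$$

The function $(e^y-1-y)/y^2=\int_0^1(1-u)e^{uy}\,du$ is increasing, and $e^{y_0}-1-y_0\le N$. This proves (7) for $y\le y_0$. For $y>y_0$, the left side is at most $1-\omega$, and (7) follows from $\omega N\ge1$. Now take expectations in (7) and use $(1-\omega)N\le N-1$. ∎

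Under (6), $w_1=e^\delta w_2$ and $1/w_2\le e^\delta+n-1=N$. Lemma 6 gives $\bar p_1-\bar p_2\ge w_2N\,M_{\rm hot}$, which is at least $M_{\rm hot}$ whenever $M_{\rm hot}\ge0$.

**Comparison with (1).** Since $e^{-\sigma^2/8}\ge1-\sigma^2/8$ and $e^\delta\le N-1$,

$$
M_{\rm hot}\ge\frac{e^\delta-1}{N}-\frac{N-1}{N}\left(\frac18+\frac1{\log^2(N+2)}\right)\sigma^2 .
$$

The first term exceeds $(1-e^{-\delta})/n$ because $N<ne^\delta$. For $2\le N\le4$, the coefficient of $\sigma^2$ is at most $\frac34(\frac18+1/\log^24)<0.49$. For $N\ge4$, it is at most $\frac18+1/\log^26<0.44$. Hence $M_{\rm hot}>M_{\rm SLD}$.

### A.3 The low-temperature certificate

**Lemma 7 (Cantelli's inequality for the winner).** *Let $0<s\le x$. Suppose a random vector $X$ has $\mu_1-\mu_a\ge x$ for all $a\ne1$, with equality for $a=2$, and $\mathbb ER^2\le s^2$. Then*

$$
\Pr\Bigl(X_1>\max_{a\ne1}X_a\Bigr)-\Pr(X_2\ge X_1)\ge\frac{x^2-s^2}{x^2+s^2}.
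$$

*Proof.* Let $I\in\{-1,0,1\}$ be the indicator of the first event minus that of the second. Put $Y=Z_1-Z_2$, $u=s^2/x\le x$ and $\Psi=R^2-2uY+u^2$. Since $R\ge|Y|$, we have $\Psi\ge(Y-u)^2$. We check that $I\ge1-2\Psi/(x+u)^2$.

- If $I=1$, this follows from $\Psi\ge0$.
- If $I=-1$, then $Y\le-x$, so $\Psi\ge(x+u)^2$.
- If $I=0$, some $a\ne1$ has $X_a\ge X_1$. Then $Z_a-Z_1\ge x$ and $Z_a-Z_2\ge x+Y$, so $R\ge x+Y_+$. Since $u\le x$,
$$\Psi\ge(x+Y_+)^2-2uY_++u^2\ge x^2+u^2\ge(x+u)^2/2 .$$

Finally, $\mathbb E\Psi\le s^2+u^2$ and $(s^2+u^2)/(x+u)^2=s^2/(x^2+s^2)$. ∎

We pass to softmax through the usual random-utility representation of the logistic function. Assume (6) and $M_{\rm cold}>0$, so that $x=\delta-\log(n-1)>s$. Let $\Lambda$ be an independent standard logistic variable, which has mean $0$ and variance $\pi^2/3$. Form $X'$ from $X$ by subtracting $\log(n-1)+\Lambda$ from the first coordinate. Then

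$$
p_1\ge\frac1{1+(n-1)e^{\max_{a\ne1}X_a-X_1}}=\Pr\Bigl(X_1'>\max_{a\ne1}X_a'\Bigm|X\Bigr),
$$

$$
p_2\le\frac1{1+e^{X_1-X_2}}\le\Pr(X_2'\ge X_1'\mid X).
$$

The centered vector $X'-\mathbb EX'$ has oscillation at most $R+|\Lambda|$, whose $L^2$ norm is at most $s$. Lemma 7 applied to $X'$ gives $\bar p_1-\bar p_2\ge M_{\rm cold}$. This completes the proof of Theorem 1(i).

### A.4 Upper bounds on the critical margin

Write $D=d_n^*/T$, $L=\log n$ and $t=\varepsilon+\sigma^2/L^2$. Then $\Phi/T$ equals $\sigma+L$ for $\sigma>1$ and $\log(1+nt)$ for $\sigma\le1$. Below, "large $n$" means larger than an absolute constant.

Solving $M_{\rm cold}>\varepsilon$ gives, for all $\sigma$ and all $\varepsilon<1$,

$$
D\le\log(n-1)+\Bigl(\sigma+\frac\pi{\sqrt3}\Bigr)\sqrt{\frac{1+\varepsilon}{1-\varepsilon}} . \tag{8}
$$

Assume $\varepsilon\le1/2$ from here to the end of A.5. The square root in (8) is then at most $1+2\varepsilon$. Hence $D\le(1+2\varepsilon+4/L)(\sigma+L)$, which is the required upper bound for $\sigma>1$.

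For $\sigma\le1$, put $\gamma=t+\sigma^2/8$. Since $\log(N+2)\ge L$, we have $M_{\rm hot}>\varepsilon$ if $e^\delta(1-\sigma^2/8)-1>Nt$. This holds if $e^\delta(1-\gamma)>1+nt$. Therefore

$$
D\le\log(1+nt)+4\gamma\qquad\text{whenever }\gamma\le3/4. \tag{9}
$$

For large $n$, the condition $\gamma\le3/4$ is automatic. We will repeatedly use the concavity bound

$$
\log(1+\alpha y)\ge\alpha\log(1+y)\qquad(0\le\alpha\le1,\ y\ge0). \tag{10}
$$

For large $n$, it gives $\log(1+nt)\ge tL$ and $\log(1+nt)\ge\sigma^2\log(1+n/L^2)\ge\sigma^2L/2$. Thus (9) yields $D\le(1+O(1/L))\log(1+nt)$.

### A.5 Matching lower bounds

For $h,u>0$, let $Y(h,u)$ equal $h$ with probability $u^2/(h^2+u^2)$ and $-u^2/h$ otherwise. It has mean $0$ and variance $u^2$. We call the first outcome a *jump*.

**Large $n$ and $\sigma\le1$.** Take $h=\log(3nL)$, $0\le\delta\le L$ and $X=(\delta,Y(h,\sigma),0,\dots,0)$. Then $\mathbb ER^2=\sigma^2$. On a jump,

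$$
p_1-p_2=-1+\frac{2e^\delta+n-2}{e^\delta+e^h+n-2}\le-1+\frac1L .
$$

Otherwise $p_1-p_2\le(e^\delta-1+\sigma^2/h)/(n-1)$. The jump probability $\eta$ satisfies $\eta=(1-\eta)\sigma^2/h^2$, so

$$
\bar p_1-\bar p_2\le\frac{1-\eta}{n-1}\bigl(e^\delta-1-A\sigma^2\bigr),\qquad
A=\frac{(n-1)(1-1/L)-h}{h^2}=\Bigl(1-O\bigl(\tfrac{\log L}{L}\bigr)\Bigr)\frac n{L^2}.
$$

Choose $e^\delta=1+(n-1)\varepsilon+A\sigma^2$, which lies in $[1,n]$ for large $n$. Then $\bar p_1-\bar p_2\le\varepsilon$. By (10),

$$
D\ge\delta\ge(1-O(\log L/L))\log(1+nt).
$$

**Large $n$ and $\sigma>1$.** Put $k=\lceil(n-2)/L\rceil$, $\alpha=k/(n-2)\le2/L$ and $r=(1-1/L)\sigma$. Let $\mathcal S$ be a uniformly random $k$-subset of $\{3,\dots,n\}$. Define

$$
X_1=\delta:=r(1-\alpha)+\log\frac{k}{15L^4},\qquad X_2=Y(r+L,\sigma/L),\qquad X_a=r(\mathbf 1\{a\in\mathcal S\}-\alpha)\quad(a\ge3).
$$

All competitors have mean zero. Also $R\le r+|X_2|$, so $\|R\|_2\le\sigma$.

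The actions in $\mathcal S$ force $p_1\le1/(15L^4)$. On a jump, $e^{X_2}=ne^r$ is at least $e^{X_1}$ and at least $\sum_{a\ge3}e^{X_a}$, so $p_2\ge1/3$. Since $(r+L)/(\sigma/L)\le2L^2$, a jump has probability at least $1/(5L^4)$. Hence $\bar p_2\ge\bar p_1$, and

$$
D\ge\delta\ge(1-3/L)\sigma+L-O(\log L).
$$

Together with A.4, these two constructions prove (3) for large $n$.

**Bounded $n$.** For $n$ in a fixed finite range, $\Phi/T$ is comparable to $\varepsilon+\min\{\sigma,\sigma^2\}$. The upper bound on $D$ for $\sigma>1$ was proved for all $n$. For $\sigma\le1$, it follows from (9) if $\gamma\le3/4$. If $\gamma>3/4$, then $\varepsilon+\sigma^2$ is bounded below and (8) suffices.

For the lower bound, the constant vector $X=(\log(1+n\varepsilon),0,\dots,0)$ has $p_1-p_2\le\varepsilon$. Thus $D\ge\log(1+n\varepsilon)$. Next, let $\sqrt\eta=\min\{\sigma,1\}/(8n)$ and $\xi\sim\operatorname{Bernoulli}(\eta)$, and take

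$$
X=(\sigma\xi/\sqrt\eta-4n\eta,\,0,\dots,0).
$$

Then $\mathbb ER^2\le\sigma^2$. Since $4n\eta\le1$, on $\xi=0$ we have $p_1-p_2\le-(1-e^{-4n\eta})/n\le-2\eta$. Hence $\bar p_1-\bar p_2\le\eta-2\eta(1-\eta)\le0$, and

$$
D\ge\sigma\sqrt\eta-4n\eta\ge\frac{\min\{\sigma,\sigma^2\}}{16n}.
$$

Enlarging $C$ to cover these finitely many $n$ completes the proof of Theorem 1(iii).

### A.6 Realization on a subset lattice

We prove the converse in Theorem 1(ii). Let $0<d<d_n^*$. There are $d'>d$ and $Q\in\mathcal C_n(d',v)$ with $\bar p_1-\bar p_2\le\varepsilon$. Increase $Q_1$ by a constant until the smallest mean gap equals $d$. Now $\bar p_1-\bar p_2<\varepsilon$.

Replace $Q$ by its conditional expectation given a finite partition. This preserves the mean and, by convexity, does not increase the fluctuation. Along refining partitions that generate $\sigma(Q)$, the conditional expectations converge almost surely to $Q$. The strict inequality therefore holds for some finite partition. After a common shift, we may assume that all entries of $Q$ lie in some interval $[0,B]$.

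Identify action $1$ with stopping and actions $2,\dots,n$ with groups of price $c=nB+b+1$. Set

$$
z_1=c-b+Q_1-\sum_{a\ge2}Q_a>0,\qquad z_a=Q_a\quad(a\ge2).
$$

The prediction target is $(\zeta_a\sqrt{z_a})_{a=1}^n$, where the $\zeta_a$ are fair signs, independent of each other and of $Q$. There is no initial evidence, and group $a$ reveals every coordinate except coordinate $a$.

Under squared loss, the Bayes predictor outputs the revealed coordinates and zero elsewhere. Its realized loss is $c-b+Q_1$ at $S=\varnothing$, is $Q_a$ at $S=\{a\}$, and is zero when $|S|\ge2$. Let the scores equal these losses, except that $b$ is added at $S=\varnothing$.

Because $c>B$, neither the teacher nor an optimal online policy makes a second query. At the root, the teacher's costs are $c+Q_a$ for all $a$. The online costs are $c-b+\mathbb EQ_1$ for stopping and $c+\mathbb EQ_a$ for $a\ge2$. The distortion is thus $b$, the margin is $b+d$, and stopping is optimal. The student obtained from $\bar p$ by moving mass $\min\{\varepsilon/2,\bar p_1\}$ from action $1$ to action $2$ has $\pi_2>\pi_1$, so it does not stop. ∎

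### A.7 Proof of Corollary 2

The upper bound as $T\to0$ follows from (8). For the lower bound, take $0<\eta<(1+\varepsilon)/2$, $\xi\sim\operatorname{Bernoulli}(\eta)$, $h=v/\sqrt{\eta(1-\eta)}$ and $0<u<h\eta$. The vector $Q=(0,h\xi-u,h,\dots,h)$ lies in $\mathcal C_n(h\eta-u,v)$. As $T\to0$, its value of $\bar p_1-\bar p_2$ tends to $2\eta-1<\varepsilon$. Now let $u\downarrow0$ and $\eta\uparrow(1+\varepsilon)/2$.

For the other statements, set $\varepsilon=0$. If $T\ge v$ and $u=v\sqrt n/(TL)$, then

$$
\Phi=\frac{v\sqrt n}{L}\cdot\frac{\log(1+u^2)}{u},\qquad 0<u\le\frac{\sqrt n}{L}.
$$

If $T<v$, then $\Phi\le v(1+L)=o(v\sqrt n/L)$. Both statements follow from Theorem 1(iii). ∎

## B Information Gap and Target Maps

### B.1 Proof of Theorem 3

We use the elementary inequality

$$
[r-h]_+\le\frac{r^2}{4h}\qquad(h>0). \tag{11}
$$

Put $\beta=v_0^2/\Delta_0\le\Delta_0/4$ and $d_0=\Delta_0-\beta\ge\frac34\Delta_0\ge\frac32v_0$. Define the information gap $G(H)=V^*(H)-\mathbb E[\widetilde V_W(S)\mid H]$, and let $H_m^+$ be the history after querying $m$. Unbiasedness and the tower property give

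$$
Q^*(H,\mathsf{stop})-\bar q_{\mathsf{stop}}=0,\qquad Q^*(H,m)-\bar q_m=\mathbb E[G(H_m^+)\mid H]. \tag{12}
$$

We prove $0\le G\le\beta$ by induction on the number of unqueried groups. By (12), this implies $b\le\beta$. At the full mask, $G=0$.

Fix a non-full mask $S$ and assume the claim at all strict supersets. By (12), $b\le\beta$ at $H$ and at its multi-action successors. At each of these histories, the online-optimal action $a^*$ therefore leads every other action in mean teacher cost by at least $d_0$. With $R=\operatorname{osc}(\widetilde Q_W-\bar q)$ evaluated at the history in question,

$$
\widetilde Q_W(a)-\widetilde Q_W(a^*)\ge d_0-R\qquad(a\ne a^*). \tag{13}
$$

In particular, $0\le\widetilde Q_W(a^*)-\widetilde V_W\le[R-d_0]_+$. We also have

$$
G(H)=\bigl(Q^*(H,a^*)-\bar q_{a^*}\bigr)+\mathbb E[\widetilde Q_W(a^*)-\widetilde V_W\mid H], \tag{14}
$$

and both terms are nonnegative.

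**Stopping is optimal.** The first term of (14) vanishes, so (11) gives $G\le v_0^2/(4d_0)\le\beta/3$. The same bound holds at every successor where stopping is optimal.

**A query $m$ is optimal.** Let $A$ be the event that the online-optimal action at $H_m^+$ is another query, say $m'$. At the successor, $G\le\beta$ on $A$ and $G\le\beta/3$ off $A$. The first term of (14) is thus at most $\beta/3+\frac23\beta\Pr(A\mid H)$.

On $A$, apply (13) and Markov's inequality at $H_m^+$. With conditional probability at least $1-v_0^2/d_0^2\ge5/9$, the query $m'$ minimizes the teacher's cost there. When it does, exchanging the two queries gives

$$
\widetilde Q_W(m',S)\le c_{m'}+c_m+\widetilde V_W(S\cup\{m,m'\})=\widetilde Q_W(m,S).
$$

By (13) at $H$, this forces $R\ge d_0$ at $H$. Hence $\Pr(A\mid H)\le\frac95\Pr(R\ge d_0\mid H)$.

Put $h=d_0-\frac65\beta\ge\frac9{20}\Delta_0$. Then (14) and (11) give

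$$
\begin{aligned}
G(H)&\le\frac\beta3+\mathbb E\Bigl[\tfrac65\beta\,\mathbf 1\{R\ge d_0\}+[R-d_0]_+\Bigm|H\Bigr]\\
&\le\frac\beta3+\mathbb E\bigl[[R-h]_+\mid H\bigr]\le\frac\beta3+\frac{5\beta}9\le\beta .
\end{aligned}
$$

This completes the induction.

The net margin is therefore at least $\frac34\Delta_0$ almost everywhere. Since $n-1\le K$ and $\varepsilon\le1/4$, (8) gives

$$
d_n^*\le T(\log K+3)+v_0\sqrt{5/3}<0.1\Delta_0+0.65\Delta_0=\tfrac34\Delta_0 .
$$

Theorem 1 shows that the student is optimal. ∎

### B.2 Proofs of Theorem 4 and Corollary 5

Write $\kappa=d/v$.

**Softmax.** For $\kappa>1$, let $T\to0$ in $M_{\rm cold}$. Now fix $\kappa<1$, so that $\delta=\kappa\sigma$. At $\sigma=\kappa L^2/(2n)$ we have $N=n+o(1)$, and for large $n$,

$$
M_{\rm hot}\ge\frac1N\Bigl(\kappa\sigma-\frac{\sigma^2}8-\frac{n\sigma^2}{L^2}\Bigr)=(1+o(1))\frac{\kappa^2L^2}{4n^2}.
$$

Conversely, suppose the tolerance at some temperature exceeds $\varepsilon\in[0,1/2]$. Then $d\ge d_n^*\ge(1-o(1))\Phi$ by (3). For large $n$ this excludes $T<v$, where $\Phi\ge v$. So $\sigma\le1$ and $\log(1+nt)\le(1+o(1))\kappa\sigma$.

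This implies first that $n\sigma^2/L^2=O(1)$, so $\sigma=o(1)$, and then that $nt\le(1+o(1))\kappa\sigma$. All error terms are uniform in $T$ and $\varepsilon$. Therefore

$$
n\varepsilon\le(1+o(1))\kappa\sigma-\frac{n\sigma^2}{L^2}\le(1+o(1))\frac{\kappa^2L^2}{4n},
$$

which proves (i).

**Sparsemax.** We bound $\mathbb E[\phi_1-\phi_2]$ under weaker assumptions than (2). Suppose only that action $1$ has the least mean cost, that $\mathbb EQ_2-\mathbb EQ_1\ge d$, and that $R=\operatorname{osc}(Q-\mathbb EQ)$ satisfies $\mathbb ER^2\le v^2$.

Put $h=d+v^2/(2d)=\tau/(n-1)$, $Y=Q_2-Q_1$ and $\Gamma=Q_1-\min_aQ_a$. If $\phi_2>0$, then $\tau(\phi_1-\phi_2)\ge Y$. If $\phi_2=0$, the largest entry of $\phi$ is at least $1/(n-1)$. Then $\theta-\min_aQ_a\ge h$, so $\tau\phi_1\ge h-\Gamma$. In both cases,

$$
\tau(\phi_1-\phi_2)\ge\min\{Y,h-\Gamma\}=Y-[Y+\Gamma-h]_+ .
$$

Lowering $Q_2$ by a constant cannot increase this minimum, so we may assume $\mathbb EY=d$. Since action $1$ has the least mean, $Y+\Gamma=\max_a(Q_2-Q_a)\le d+R$. By (11),

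$$
\tau\,\mathbb E[\phi_1-\phi_2]\ge d-\frac{v^2}{4(h-d)}=\frac d2 .
$$

This proves (ii).

Under the hypotheses of Corollary 5, the same bound shows that the student never selects an action whose mean teacher cost exceeds the minimum by $d$ or more. The selected action thus has online disadvantage at most $b(H)+d$, and (5) proves the corollary.

**All maps.** Tolerance is an infimum of linear functionals of $\phi$, so it is concave. It is also invariant under $\phi\mapsto\Pi^{-1}\circ\phi\circ\Pi$ for each coordinate permutation $\Pi$. Averaging over permutations therefore cannot reduce it. We may thus assume that $\phi$ is permutation-equivariant, so that actions with equal costs receive equal probabilities.

For $d<v$, put $k=1+\lfloor(n-1)(1-\kappa)\rfloor$. Give cost $0$ to action $1$ and to $k-1$ other actions chosen uniformly at random, and cost $v$ to the rest. Every competitor has mean $g=v\bigl(1-\frac{k-1}{n-1}\bigr)\ge d$. All centered entries lie in $[-g,v-g]$, so (2) holds. Since $k$ actions tie,

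$$
\phi_1\le\frac1k\le\frac{v}{(n-1)(v-d)} .
$$

For $d\le v/2$, choose $\eta\le1/2$ with $\eta(1-\eta)=\kappa^2$, and take

$$
Q=\begin{cases}
\bigl(0,\ d/\eta,\ 0,\dots,0\bigr)&\text{with probability }\eta,\\[2pt]
\bigl(0,\ 0,\ \tfrac d{1-\eta},\dots,\tfrac d{1-\eta}\bigr)&\text{with probability }1-\eta .
\end{cases}
$$

Its mean is $(0,d,\dots,d)$. The two centered vectors have oscillation at most $d/\eta$ and $d/(1-\eta)$, so $\mathbb ER^2\le d^2/(\eta(1-\eta))=v^2$. In the first outcome $\phi_1\le1/(n-1)$, and in the second $\phi_1=\phi_2$. Hence $\operatorname{Tol}(\phi)\le\eta/(n-1)$. Finally, $\eta=\kappa^2/(1-\eta)\le2\kappa^2$, and substituting this bound back gives $\eta\le\kappa^2/(1-2\kappa^2)$. This proves (iii). ∎
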